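# Global Convergence of Safeguarded Second-Order Methods for Physics-Informed Neural Networks in the Mean-Field Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riedl, Sirignano and Spiliopoulos recently proved that regularized Newton and Gauss–Newton training of a shallow physics-informed neural network drives the residual of a linear PDE to zero in the infinite-width limit. Their theorem covers output scalings $N^{-\beta}$ with $1/2<\beta<1$, where the limiting neurons do not move and the dynamics are linear. We prove global convergence for all $\beta\in(1/2,1]$. This includes the mean-field scaling $\beta=1$, where the features change during training and the limit is nonlinear. The network, the loss and the initialization are unchanged. The optimizer receives two safeguards: very large neurons are regularized more strongly, and the regularizer and step size are lowered together when the Newton decrement becomes too small. We do not assume that the dynamics converge or start near a solution, and we add no noise. The finite-width residual converges to its limit uniformly over all training steps. For $\beta=1$ the rate on fixed horizons is $N^{-1/2}$. The main idea is that the decrement rule forces a stalling residual to travel a finite distance. This supplies the convergence that escape arguments for mean-field training usually have to assume.

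## 1 Introduction

Physics-informed neural networks (PINNs) [15] and the deep Galerkin method [18] solve a partial differential equation (PDE) by minimizing the squared residual of a neural network (NN). This objective is nonconvex and badly conditioned, and Newton-type optimizers often minimize it far more accurately than gradient descent [13]. Their convergence theory for PINNs relies on the kernel regime, in which a wide NN behaves like its linearization at initialization. This paper treats the regime in which the neurons move.

We work in the setting of Riedl, Sirignano and Spiliopoulos [16]. For a second-order linear operator $\mathcal L$, the problem
$$\mathcal Lu=h\ \text{ in }U\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial U\tag{1.1}$$
is solved with the NN and loss
$$g^N_\theta(x)=\frac{\chi(x)}{N^\beta}\sum_{i=1}^Nc^i\sigma(w^i\cdot x+\eta^i),\qquad L^N(\theta)=\frac12\|h-\mathcal Lg^N_\theta\|^2_{L^2(U)}.\tag{1.2}$$
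The fixed function $\chi$ vanishes on $\partial U$. The neurons $\theta^i=(c^i,w^i,\eta^i)$ are initialized independently with law $\mu_0$.

Write $\nabla^2L^N=G_\theta+S_\theta$, where $G_\theta=\int_U\mathcal L\nabla_\theta g_\theta^N(\mathcal L\nabla_\theta g_\theta^N)^\top dx$. Let $\iota=0$ for the Gauss–Newton method and $\iota=1$ for Newton's method. With $\gamma^N=\gamma/N^{2\beta-1}$, the iteration of [16] is
$$\theta_{k+1}=\theta_k-\alpha\big(\gamma^N\mathrm{Id}+G_{\theta_k}+\iota S_{\theta_k}\big)^{-1}\nabla L^N(\theta_k).$$
Suppose that $1/2<\beta<1$ and that $w$ has a finite moment of order $q\ge8$ with $q>2/(1-\beta)$. On any fixed number of steps, the NN then converges to a deterministic sequence $(g_k^\circ)$ at rate $N^{1/2-\beta}+N^{\beta-1}$ [16, Theorem 2.4]. Moreover, $\mathcal Lg_k^\circ\to h$ in $L^2(U)$ [16, Theorem 2.7]. Both proofs use that the neurons move by $O(N^{\beta-1})$, so neither applies at $\beta=1$.

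**Training with the safeguarded Newton and Gauss–Newton methods.** The first safeguard is a diagonal scaling of the regularizer. Fix radii $R_c,R_w\ge1$. For a neuron $\vartheta=(c,\xi)$ with $\xi=(w,\eta)$, put
$$\omega(\xi)=\max\{1,|w|/R_w\}^2,\quad m(c)=\max\{1,|c|/R_c\}^3,\quad M(\vartheta)=\begin{pmatrix}\omega&0\\0&\omega^2m\,\mathrm{Id}_{d+1}\end{pmatrix}.\tag{1.3}$$
Let $M_\theta$ be block-diagonal with blocks $M(\theta^i)$. A block is the identity whenever $|c^i|\le R_c$ and $|w^i|\le R_w$.

The second safeguard selects one scalar $s\in(0,1]$ per step. Define the direction $z_k(s)$ and the Newton decrement $\lambda_k(s)\ge0$ by
$$\big(s\gamma^NM_{\theta_k}+G_{\theta_k}+\iota s^2S_{\theta_k}\big)z_k(s)=-\nabla L^N(\theta_k),\qquad\lambda_k(s)^2=-\nabla L^N(\theta_k)\cdot z_k(s).\tag{1.4}$$
We measure the residual $r_k^N=h-\mathcal Lg^N_{\theta_k}$ against the initial features through the seminorm
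$$[r]_N^2=\frac1N\sum_{i=1}^N\omega(\xi_0^i)^{-2}\big\langle r,\mathcal L\big(\chi\,\sigma(w_0^i\cdot x+\eta_0^i)\big)\big\rangle_{L^2(U)}^2 .$$
Fix a threshold $\kappa>0$. Let $s_k$ be the largest $s\in(0,1]$ for which the matrix in (1.4) is positive definite and $\lambda_k(s)\ge\kappa[r_k^N]_N^4$. The update is
$$\theta_{k+1}=\theta_k+\alpha s_kz_k(s_k).\tag{1.5}$$
If there is no such largest value, we set $s_k=0$ and $\theta_{k+1}=\theta_k$. When $s_k=1$ and $M_{\theta_k}=\mathrm{Id}$, the step is exactly that of [16].

### 1.1 Contributions

- *Global convergence in the mean-field scaling.* Theorem 2.6 shows that the limiting loss tends to zero for every $\beta\in(1/2,1]$, for both methods. The new case is $\beta=1$. It needs no hypothesis on the trajectory and no smallness or smoothness of $h$.
- *Convergence to the infinite-width limit.* Theorem 2.5 gives the rate $N^{-1/2}$ at $\beta=1$, whereas the best rate in [16] is $N^{-1/4}$. For every $\beta$, four moments of $w$ suffice.
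- *Uniformity in the number of steps.* By Corollary 2.7, the finite-width residual follows its limit over the whole training run. Width and training time may therefore tend to infinity in any order or jointly. For $\beta<1$, Corollary 2.8 gives the same uniformity with the limit $(g_k^\circ)$ of [16] itself.

These results concern the iteration (1.5) with $\alpha\in(0,2)$. We make no claim about the iteration without safeguards at $\beta=1$. As in [16], we obtain no rate in $k$ for the full residual.

**Mathematical challenges.** At $\beta=1$ the tangent kernel changes at every step and may degenerate as $k\to\infty$, so there is no fixed eigenbasis. The usual substitute is the escape argument of Chizat and Bach [4]: if the dynamics settle at a nonoptimal state, a positive mass of neurons runs to infinity, which is impossible. That argument assumes that the dynamics settle. Decay of the loss does not give this, because it only makes the increments square-summable.

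The decrement rule closes this gap. A step moves the residual by $O(s_k\lambda_k)$ and lowers its norm by a multiple of $s_k\lambda_k^2$. A lower bound on $\lambda_k$ therefore makes the increments summable, and the residual converges. Since the regularizer and the step size are scaled together, the neurons do not slow down as $s_k\to0$. They follow an approximate gradient iteration with the fixed step $\alpha/\gamma$. This mechanism uses the matrix $G_\theta$ in an essential way.

Two further difficulties remain. The error in that gradient iteration is small but does not vanish. Also, $\mathcal L$ makes the features unbounded in $w$, so the relevant superlevel sets need not be compact. Lemma 4.1 handles both with the scaling (1.3), by following neurons forward and backward in time. It needs no Sard-type condition.

### 1.2 Organization

Section 2 states the assumptions, derives the training dynamics and presents the results. Section 3 proves convergence to the infinite-width limit. Section 4 proves global convergence.

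### 1.3 Related works

*Kernel regime.* The closest work is [16], which builds on the regression analysis in [17]. We take from these papers the scaling of $\gamma^N$ and the reduction of the Newton system to an equation in $L^2(U)$. Clipped gradient flow for $\beta<1$ is analyzed in [10] for linear PDEs and in [19] for semilinear PDEs. The use of a monotone loss to exchange the width and time limits also appears in [19].

*First-order methods in the mean-field regime.* Chizat and Bach [4] prove that the gradient flow is asymptotically optimal if it converges. Conditional results of this type are given for ReLU networks in [20], for nonhomogeneous nonlinearities in [14], and for the Poisson equation in [7]. We borrow from [4] the escape strategy and the topological preservation of the support. The moment estimate in Section 4.2 is in the spirit of [20]. Other results use noise [12], are local [5], or obtain uniformity in time from an assumed decay rate of the loss [8].

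*Second-order methods in the mean-field regime.* Arbel, Menegaux and Wolinski [3] study the Gauss–Newton flow on a finite data set. They prove convergence in the absence of blow-up, which they exclude for nearly optimal initial outer weights. We know of no earlier global convergence theorem for second-order training on the continuous PINN loss at $\beta=1$.

*Safeguards.* Diagonal scaling of the regularizer goes back to Marquardt [11]. Choosing the regularizer from the predicted progress is the idea of Hanke's scheme [9]. Deducing finite length from a descent inequality is familiar from Łojasiewicz arguments [1] and from dry friction [2]. Here we apply it to the residual instead of the parameters.

### 1.4 Notation

The norm and inner product of $L^2(U)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We also write $\|\cdot\|$ for operator norms. The space $\mathcal H^2_{(0)}=\mathcal H^2(U)\cap\mathcal H^1_0(U)$ carries the Hilbert norm of $\mathcal H^2(U)$. For $e\in L^2(U)$ we define
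$$\varphi(\xi)=\chi\,\sigma(w\cdot x+\eta),\quad\phi(\vartheta)=c\,\varphi(\xi),\quad F_e(\xi)=\langle e,\mathcal L\varphi(\xi)\rangle,\quad\Phi_e(\vartheta)=cF_e(\xi).$$
On these functions $D$ and $\nabla$ denote parameter derivatives, so that $\nabla\Phi_e=(\mathcal LD\phi)^*e$. We put $\tau=\alpha/\gamma$ and $C_R=\|h\|+1$.

The notation $Z_N=O_P(a_N)$ means that for every $\delta>0$ there is a $C$ with $\mathbb P(|Z_N|>Ca_N)\le\delta$ for all large $N$.

## 2 Discussion of the Main Results

### 2.1 Assumptions

The following assumptions hold throughout. Let $\mathcal Y$ be the closure of $\mathcal L(\mathcal H^2_{(0)})$ in $L^2(U)$.

**Assumption 2.1 (PDE).**

- **A1** The source term $h$ belongs to $\mathcal Y$.
- **A2** The set $U$ is a bounded domain with $C^{3,\varsigma}$ boundary for some $\varsigma\in(0,1)$.
- **A3** The operator $\mathcal L:\mathcal H^2(U)\to L^2(U)$ is linear and bounded.

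Condition A1 holds if (1.1) has a strong solution. It is also necessary for the loss to approach zero.

**Assumption 2.2 (Neural network).**

- **B1** The activation $\sigma\in C^4_b(\mathbb R)$ is nonconstant. If $\iota=\beta=1$, then $\sigma^{(4)}$ is also Lipschitz.
- **B2** Under $\mu_0$, the weight $c$ is centered, independent of $\xi$, and satisfies $|c|\le C_{c,0}$. The law of $\xi$ has full support, and $\mathbb E|w|^4<\infty$.
- **B3** The function $\chi\in C_b^3(\mathbb R^d)$ is positive in $U$. On $\partial U$ it vanishes and has nonzero normal derivative.

The Lipschitz condition in B1 is used only for the finite-width results. It holds for $\tanh$, the sigmoid and $\sin$. All other conditions follow from those of [16].

We use one approximation result: under A2, B1 and B3, the span of $\{\varphi(\xi):\xi\in\mathbb R^{d+1}\}$ is dense in $\mathcal H^2_{(0)}$ (see [6], and compare [16, Lemma 2.5]). Hence
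$$F_e\equiv0\iff e\perp\mathcal Y.\tag{2.1}$$

By the chain rule, $\varphi\in C^2(\mathbb R^{d+1};\mathcal H^2_{(0)})$. Each spatial derivative produces at most one factor $w$, and each parameter derivative at most one bounded factor $x$. So there is a $B_0\ge1$, depending only on $\sigma,\chi,U,\mathcal L$, such that
$$\|D^j\varphi(\xi')\|_{\mathcal H^2}+\|\mathcal LD^j\varphi(\xi')\|\le B_0\max\{1,|w|\}^2\qquad(j=0,1,2,\ \ |\xi'-\xi|\le1).\tag{2.2}$$
We set $B=3B_0R_cR_w^2$ and $\varepsilon_N=N^{\beta-1}$. The limit $\varepsilon_*$ of $\varepsilon_N$ is $0$ for $\beta<1$ and $1$ for $\beta=1$.

**Assumption 2.3 (Hyperparameters).** We have $\beta\in(1/2,1]$, $\alpha\in(0,2)$, $\gamma>0$ and $0\le\kappa<(BC_R)^{-4}$. The inequality
$$8\,\varepsilon BC_R(\alpha+\iota)\le(2-\alpha)\gamma\tag{2.3}$$
holds for $\varepsilon=\varepsilon_*$, and hence for $\varepsilon=\varepsilon_N$ when $N$ is large.

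For $\beta<1$, (2.3) is no restriction. For $\beta=1$ it allows the full step $\alpha=1$ when $\gamma$ is large. For the Gauss–Newton method it also allows any $\gamma$ when $\alpha$ is small.

### 2.2 Evolution of the neurons and the NN function during training

One recursion describes both the finite network and its limit. Given $\varepsilon\in[0,1]$, a law $\nu$ of neurons, a residual $r$ and $s\in(0,1]$, define
$$y=\frac{\iota\varepsilon s}{\gamma}\,r,\qquad Q_y=M-\nabla^2\Phi_y,\qquad A_{\nu,y}=\int(\mathcal LD\phi)\,Q_y^{-1}(\mathcal LD\phi)^*\,d\nu,\tag{2.4}$$
$$\zeta=\Big(\mathrm{Id}+\frac1{s\gamma}A_{\nu,y}\Big)^{-1}r,\qquad v=Q_y^{-1}\nabla\Phi_\zeta,\qquad\lambda(s)^2=\langle r,r-\zeta\rangle.\tag{2.5}$$
Lemma 3.2 shows that these objects are well defined when $\|r\|\le C_R$.

Start from a triple $(\varepsilon,\nu_0,g_0)$, and put $\Theta_0=\mathrm{id}$ and $[e]^2=\int F_e^2\omega^{-2}d\nu_0$. At step $k$, apply (2.4)–(2.5) to $\nu_k=(\Theta_k)_\#\nu_0$ and $r_k=h-\mathcal Lg_k$. Let $s_k$ be the largest $s\in(0,1]$ with $\lambda(s)\ge\kappa[r_k]^4$, and let $y_k,\zeta_k,v_k,\lambda_k$ be the values at $s=s_k$. If no $s$ qualifies, put $s_k=\lambda_k=0$ and $v_k=0$. Then set
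$$\begin{aligned}\Theta_{k+1}&=\Theta_k+\varepsilon\tau\,v_k\circ\Theta_k,\\ g_{k+1}&=g_k+\tau\int\!\!\int_0^1D\phi\big(\vartheta+t\varepsilon\tau v_k(\vartheta)\big)v_k(\vartheta)\,dt\,\nu_k(d\vartheta).\end{aligned}\tag{2.6}$$

**Finite width.** On the event $\|r_0^N\|\le C_R$, the iteration (1.5) is (2.6) started from $(\varepsilon_N,\frac1N\sum_i\delta_{\theta_0^i},g^N_{\theta_0})$. Indeed, the $i$-th blocks of $\nabla L^N$ and $S_\theta$ are $-N^{-\beta}\nabla\Phi_r(\theta^i)$ and $-N^{-\beta}\nabla^2\Phi_r(\theta^i)$. The matrix in (1.4) is therefore $G_\theta$ plus the positive definite blocks $s\gamma^NQ_y(\theta^i)$. Put
$$v^i=\frac{s\gamma}{\varepsilon_N}z^i,\qquad\zeta=r-N^{-\beta}\sum_j\mathcal LD\phi(\theta^j)z^j.$$
Then (1.4) reads $Q_y(\theta^i)v^i=\nabla\Phi_\zeta(\theta^i)$. Substituting this into the definition of $\zeta$ gives $r-\zeta=A_{\nu,y}\zeta/(s\gamma)$. Finally, $-\nabla L^N\cdot z=\langle r,r-\zeta\rangle$ and $\alpha sz^i=\varepsilon_N\tau v^i$. We mark finite-width quantities by a superscript $N$.

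**Infinite width.** The limit dynamics are (2.6) started from $(\varepsilon_*,\mu_0,0)$. We mark them by a star. For $\beta<1$ the neurons stay fixed. If moreover $s_k^*=1$, the recursion is that of [16] with the weight $M^{-1}$ inserted in the kernel. For $\beta=1$ all parameters move at order one. Since $\int\phi\,d\mu_0=0$, (2.6) then gives
$$g_k^*=\int\phi\,d\nu_k^*,\qquad\nu_{k+1}^*=(\mathrm{id}+\tau v_k^*)_\#\nu_k^*.\tag{2.7}$$
In this case the Hessian term in $Q_y$ survives in the limit of Newton's method.

**Remark 2.4 (Why the regularizer is scaled).** At $\beta=1$, no multiple of the identity need dominate the Hessian term. Take $U=(-1,1)$, $\mathcal L=-\partial_x^2$, $\chi=1-x^2$ on $U$, $\sigma=\sin$ and $h=\mathbf 1_{(0,1)}$. Then $F_h=2\sin(w+\eta)+w\cos\eta$. At $\eta=\pi/2$, the $(c,\eta)$-minor of $\gamma\,\mathrm{Id}-\nabla^2\Phi_h$ equals $\gamma^2+2\gamma c\cos w-(w+2\sin w)^2$. So for every $\gamma$, the blocks whose positivity underlies [16] are indefinite on a set of positive $\mu_0$-measure at the first step.

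### 2.3 Convergence to the infinite-width limit

**Theorem 2.5 (Convergence over a fixed horizon).** Let $\varrho_N=N^{-1/2}$ if $\beta=1$, and $\varrho_N=N^{1/2-\beta}+N^{\beta-1}$ if $\beta<1$. For $\kappa>0$ and every $K\in\mathbb N$,
$$\max_{k\le K}\Big(\|g^N_{\theta_k}-g_k^*\|_{\mathcal H^2}+\max_{i\le N}\big|\theta_k^i-\Theta_k^*(\theta_0^i)\big|\Big)=O_P(\varrho_N).$$

### 2.4 Global convergence

The next theorem is the main result of the paper.

**Theorem 2.6 (Global convergence for all $\beta\in(1/2,1]$).** There is a $\kappa_0>0$ such that for every $\kappa\in(0,\kappa_0)$, and for both the Newton and the Gauss–Newton method, the norm $\|h-\mathcal Lg_k^*\|$ is nonincreasing and
$$\lim_{k\to\infty}\|h-\mathcal Lg_k^*\|=0.$$
For $\beta=1$, the constant $\kappa_0$ depends only on $\alpha,\gamma,R_c,B$ and $\|h\|$. For $\beta<1$, one has $s_k^*=1$ for all $k$.

**Corollary 2.7 (Finite width and all training steps).** Let $\kappa\in(0,\kappa_0)$, and let $K_N\to\infty$ be any sequence. As $N\to\infty$,
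$$\sup_{k\ge0}\|r_k^N-r_k^*\|\to0\quad\text{and}\quad\sup_{k\ge K_N}L^N(\theta_k)\to0\qquad\text{in probability}.$$
Suppose in addition that (1.1) has a solution $u\in\mathcal H^2_{(0)}$ and that $\|f\|_{\mathcal H^j}\le C\|\mathcal Lf\|$ on $\mathcal H^2_{(0)}$ for some $j\in\{1,2\}$. Then $g_k^*\to u$ in $\mathcal H^j$. Moreover, $\sup_{k\ge0}\|g^N_{\theta_k}-g_k^*\|_{\mathcal H^j}$ and $\sup_{k\ge K_N}\|g^N_{\theta_k}-u\|_{\mathcal H^j}$ tend to zero in probability.

For $\beta<1$ the safeguards can be made to disappear from the limit.

**Corollary 2.8 (The limit of [16], uniformly in time).** Let the assumptions of [16] hold, so that $\beta<1$ and $\mathbb E|w|^q<\infty$ with $q\ge8$ and $q>2/(1-\beta)$. Take $\kappa=0$, $R_c=C_{c,0}+1$ and $R_w=N^a$ with $1/q<a<(1-\beta)/2$. Then $\sup_{k\ge0}\|\mathcal L(g^N_{\theta_k}-g_k^\circ)\|\to0$ in probability.

**Remark 2.9 (Size of the safeguards).** Theorem 2.6 allows arbitrarily large radii, subject to (2.3), and arbitrarily small $\kappa>0$. By Lemma 3.3, the limit recursion with $\kappa=0$ has a positive decrement whenever its residual is nonzero. So for any given $K$, a sufficiently small $\kappa$ gives $s_k^*=1$ for all $k\le K$, also at $\beta=1$.

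## 3 Proof Details for Theorem 2.5

### 3.1 Auxiliary estimates

The following properties are immediate from (1.3). We have $M\succeq\mathrm{Id}$, the function $\sqrt\omega$ is $1$-Lipschitz, and $\log\omega$ is Lipschitz. If $|\xi'-\xi|\le1$, then $\omega(\xi')\le4\omega(\xi)$. Finally,
$$|c|\le R_c\sqrt m,\qquad2+|c|\le3R_cm,\qquad\frac{1+|c|}{m}\le\frac{8R_c^3}{(1+|c|)^2}.\tag{3.1}$$

**Lemma 3.1 (Single-neuron estimates).** Let $e,y,y'\in L^2(U)$ with $\|y\|,\|y'\|\le1/(4B)$.

1. For $|\vartheta'-\vartheta|\le1$, $j\le2$ and $a\in\mathbb R^{d+2}$,
$$|D^jF_e(\xi')|\le\frac{B\|e\|}{3R_c}\,\omega(\xi),\qquad\|\mathcal LD^2\phi(\vartheta')[a,a]\|\le B\,a^\top M(\vartheta)a.$$
Moreover, $\nabla\Phi_e^\top M^{-1}\nabla\Phi_e\le B^2\|e\|^2\omega$ and $[e]\le B\|e\|$.
2. We have $\frac34M\preceq Q_y\preceq\frac54M$. The linear map $V_y(\vartheta):e\mapsto Q_y(\vartheta)^{-1}\nabla\Phi_e(\vartheta)$ is continuous in $\vartheta$ and has norm at most $2B$.
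3. If $y'=0$ or $\sigma^{(4)}$ is Lipschitz, then $\|V_y(\vartheta)-V_{y'}(\vartheta')\|\le C(|\vartheta-\vartheta'|+\|y-y'\|)$ for all $\vartheta,\vartheta'$.

*Proof.* The first bound is (2.2), since $\max\{1,|w|\}^2\le R_w^2\omega$. For the second, write $D^2\phi(\vartheta')[a,a]=2a_cD\varphi(\xi')a_\xi+c'D^2\varphi(\xi')[a_\xi,a_\xi]$. Its image under $\mathcal L$ has norm at most $\frac{B\omega}{3R_c}\big(a_c^2+(2+|c|)|a_\xi|^2\big)$, and (3.1) applies. The other two bounds in part 1 follow from the first one and $c^2\le R_c^2m$.

The second bound gives $|a^\top\nabla^2\Phi_ya|\le\frac14a^\top Ma$, which proves the matrix inequalities. Next,
$$M^{-1}\nabla\Phi_e=\begin{pmatrix}F_e/\omega\\ c\nabla F_e/(\omega^2m)\end{pmatrix},\qquad M^{-1}\nabla^2\Phi_y=\begin{pmatrix}0&\nabla F_y^\top/\omega\\ \nabla F_y/(\omega^2m)&c\nabla^2F_y/(\omega^2m)\end{pmatrix}.$$
These have norms at most $B\|e\|$ and $B\|y\|\le\frac14$. Part 2 follows from $V_ye=(\mathrm{Id}-M^{-1}\nabla^2\Phi_y)^{-1}M^{-1}\nabla\Phi_e$.

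The same formula shows that $V_y(\vartheta)$ is Lipschitz in $y$, uniformly in $\vartheta$. It remains to vary $\vartheta$ at fixed $y'$. The entries above are products of the bounded functions $1/\omega$, $1/m$, $c/m$ and $D^jF/\omega$. The first three are Lipschitz, and so is the last for $j\le1$. The case $j=2$ occurs only if $y'\ne0$. It is then Lipschitz because $\sigma^{(4)}$ is, by the computation behind (2.2). ∎

### 3.2 Properties of the safeguarded step

**Lemma 3.2 (Descent and monotonicity of the decrement).** Let $\varepsilon$ satisfy (2.3) and let $\|r\|\le C_R$. Suppose that $c$ is bounded under $\nu$ and $\int\omega\,d\nu<\infty$. Then (2.4)–(2.5) are well defined for all $s\in(0,1]$, and the following hold.

1. We have $|v|\le2B\|r\|$ and $\varepsilon\tau|v|\le1$ everywhere. Also,
$$\|r-\zeta\|\le\lambda\le\|r\|,\qquad\int v^\top Mv\,d\nu\le2\gamma s\lambda^2.$$
2. The residual $r^+$ after the step (2.6) with this $s$ satisfies
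$$\|r^+\|\le\|r\|-\frac{\alpha(2-\alpha)}{4C_R}\,s\lambda^2,\qquad\|r^+-r\|\le3s\lambda.$$
3. Either $\lambda\equiv0$, or $\lambda$ is positive and differentiable on $(0,1]$ with
$$\frac d{ds}\lambda(s)^{-2}\ge\frac{\gamma}{2B^2C_R^2\int\omega\,d\nu}.$$

*Proof.* Condition (2.3) gives $B\|y\|\le\frac14$ and $\varepsilon\tau BC_R\le\frac{2-\alpha}8\le\frac14$. By Lemma 3.1, $A=A_{\nu,y}$ is bounded, self-adjoint and positive semidefinite. Hence $\|\zeta\|\le\|r\|$, which gives the pointwise bounds on $v$. Since $r-\zeta=A\zeta/(s\gamma)$,
$$\lambda^2=\|r-\zeta\|^2+\langle\zeta,r-\zeta\rangle=\|r-\zeta\|^2+\frac1{s\gamma}\int v^\top Q_yv\,d\nu.$$
Together with $\lambda^2\le\|r\|\|r-\zeta\|$, this proves part 1.

We have $\tau\int\mathcal LD\phi\,v\,d\nu=\tau A\zeta=\alpha s(r-\zeta)$. Thus $r^+=r-\alpha s(r-\zeta)-\mathcal R$, where by Lemma 3.1
$$\|\mathcal R\|\le\frac{\varepsilon\tau^2B}2\int v^\top Mv\,d\nu\le\varepsilon\tau B\alpha s\lambda^2\le\frac{\alpha(2-\alpha)}{8C_R}s\lambda^2.$$
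Moreover, $\|r-\alpha s(r-\zeta)\|^2\le\|r\|^2-\alpha(2-\alpha)s\lambda^2$. Taking square roots gives
$$\|r-\alpha s(r-\zeta)\|\le\|r\|-\frac{\alpha(2-\alpha)}{2C_R}s\lambda^2.$$
Both claims of part 2 follow, the second because $\lambda\le C_R$.

For any $s$, we have $\lambda(s)=0$ exactly when $Ar=0$, that is, when $\nabla\Phi_r=0$ holds $\nu$-almost everywhere. This condition does not involve $s$. Now differentiate $\lambda^2=\|r\|^2-\langle r,(\mathrm{Id}+A/(s\gamma))^{-1}r\rangle$, using $\frac d{ds}(sQ_y)=M-2\nabla^2\Phi_y\succeq\frac12M$. This gives
$$\frac d{ds}\lambda^2=-\frac1{\gamma s^2}\int v^\top(M-2\nabla^2\Phi_y)v\,d\nu\le-\frac1{2\gamma s^2}\int v^\top Mv\,d\nu.$$
On the other hand, $s\gamma\lambda^2=\int\nabla\Phi_r\cdot v\,d\nu$. The Cauchy–Schwarz inequality and Lemma 3.1 yield $s^2\gamma^2\lambda^4\le B^2C_R^2\int\omega\,d\nu\int v^\top Mv\,d\nu$. Combining the last two inequalities proves part 3. ∎

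By part 3, the admissible values of $s$ form an interval $(0,s_k]$, possibly empty, so $s_k$ can be found by bisection. If $0<s_k<1$, then $\lambda_k=\kappa[r_k]^4$.

If $\|r_0\|\le C_R$, the lemma applies at every step by induction. Then $\|r_k\|$ is nonincreasing and $r_k\in\mathcal Y$. The map $\Theta_k$ is continuous with $|\Theta_k(\vartheta)-\vartheta|\le k$. Writing $W_k^2=\int v_k^\top Mv_k\,d\nu_k$, we also have
$$\sum_ks_k\lambda_k^2<\infty,\qquad\sum_kW_k^2<\infty.\tag{3.2}$$

### 3.3 Nondegeneracy of the limit dynamics

**Lemma 3.3.** For every $k$ and every nonempty open $O\subset\mathbb R^{d+1}$, we have $\nu_k^*(\mathbb R\times O)>0$. Moreover, $\ker A_{\nu_k^*,0}\subset\mathcal Y^\perp$ and $s_k^*>0$. If $r_k^*\ne0$, then $[r_k^*]>0$ and $\lambda_k^*>0$.

*Proof.* Fix $\xi_*\in O$ and a point $c_0$ in the support of the initial law of $c$. Let $\Xi(\xi)$ be the hidden-weight component of $\Theta_k^*(c_0,\xi)$. The continuous map $\xi\mapsto\xi_*+\xi-\Xi(\xi)$ sends the closed ball of radius $k$ around $\xi_*$ into itself. By Brouwer's theorem, $\Xi(\xi)=\xi_*$ for some $\xi$. By B2, the point $(c_0,\xi)$ lies in $\operatorname{supp}\mu_0$. The open set $(\Theta_k^*)^{-1}(\mathbb R\times O)$ contains it and so has positive measure.

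Write $A=A_{\nu_k^*,0}$. Since $\langle e,Ae\rangle\ge\int F_e^2\omega^{-1}d\nu_k^*$ and $F_e$ is continuous, $Ae=0$ implies $F_e\equiv0$. By (2.1), this gives $e\perp\mathcal Y$.

If $r_k^*=0$, then $s_k^*=1$. Otherwise $r=r_k^*\in\mathcal Y\setminus\{0\}$, and $[r]>0$ by (2.1) and B2. Since $A_{\nu_k^*,y}\succeq\frac12A$ and $r\perp\ker A$, the spectral theorem gives
$$0\le\|r\|^2-\lambda(s)^2\le\Big\langle r,\Big(\mathrm{Id}+\frac A{2s\gamma}\Big)^{-1}r\Big\rangle\to0\qquad(s\to0).$$
As $\kappa[r]^4\le\kappa B^4C_R^3\|r\|<\|r\|$, all small $s$ are admissible. Positivity of $\lambda_k^*$ follows from Lemma 3.2(3). ∎

### 3.4 Proof of Theorem 2.5

The points $\bar\theta_k^i=\Theta_k^*(\theta_0^i)$ are independent with law $\nu_k^*$. Put
$$E_k=\|g^N_{\theta_k}-g_k^*\|_{\mathcal H^2}+\max_i|\theta_k^i-\bar\theta_k^i|.$$
We prove $E_k=O_P(\varrho_N)$ by induction on $k$, with constants that may depend on $k$. Note that $N^{-1/2}\le\varrho_N$ and $|\varepsilon_N-\varepsilon_*|\le\varrho_N$.

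*Step 1: Initialization.* The $\phi(\theta_0^i)$ are independent and centered, so $\mathbb EE_0^2=N^{1-2\beta}\,\mathbb E\|\phi\|_{\mathcal H^2}^2\le C\varrho_N^2$. In particular, the event $\|r_0^N\|\le C_R$ has probability tending to one. We work on this event.

Assume now that $E_k=O_P(\varrho_N)$. All points attached to neuron $i$ below lie within distance $k+1$ of $\theta_0^i$. On that ball, $\omega$, $\|D\phi\|_{\mathcal H^2}$ and $\|D^2\phi\|_{\mathcal H^2}$ are at most $C\omega(\xi_0^i)$. By B2 this bound has a finite second moment, and its average over $i$ is $O_P(1)$.

The main task is to show that
$$\max_i\big|v_k^N(\theta_k^i)-v_k^*(\bar\theta_k^i)\big|=O_P(\varrho_N).\tag{3.3}$$
If $r_k^*=0$, this follows from $v_k^*=0$ and $|v_k^N|\le2B\|r_k^N\|$. In Steps 2 and 3 we assume $r_k^*\ne0$.

*Step 2: The kernel operator.* Lemma 3.1(3) applies with $y'=y_k^*$, because $y_k^*=0$ unless $\iota=\beta=1$. In the formula
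$$A_{\nu_k^N,y}=\frac1N\sum_i\mathcal LD\phi(\theta_k^i)V_y(\theta_k^i),$$
replace $(\theta_k^i,y)$ by $(\bar\theta_k^i,y_k^*)$. The error is at most $O_P(1)(E_k+\|y-y_k^*\|)$, uniformly over $\|y\|\le1/(4B)$. The new summands are independent and square-integrable in Hilbert–Schmidt norm, with mean $A_{\nu_k^*,y_k^*}$. Their average is therefore within $O_P(N^{-1/2})$ of this mean.

Take $y=\iota\varepsilon_Nsr_k^N/\gamma$, and recall that $s_k^*>0$. The resolvent identity gives
$$\|\zeta_k^N(s)-\zeta_k^*\|\le O_P(1)\big(\varrho_N+|s-s_k^*|\big)\quad\text{uniformly for }s\in[s_k^*/2,1].\tag{3.4}$$

*Step 3: The selected scalar.* By (3.4), $\lambda_k^N(s_k^*)^2-(\lambda_k^*)^2=O_P(\varrho_N)$. Since $|F_e|/\omega\le B\|e\|$, also $[r_k^N]_N^2-[r_k^*]^2=O_P(\varrho_N)$. Both limits are positive by Lemma 3.3. With probability tending to one we may thus define
$$\psi^N(s)=\lambda_k^N(s)^{-2}-\kappa^{-2}[r_k^N]_N^{-8}.$$
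Define $\psi^*$ in the same way. Then $\Delta=|\psi^N(s_k^*)-\psi^*(s_k^*)|=O_P(\varrho_N)$. By Lemma 3.2(3), $(\psi^N)'\ge\ell_N>0$ with $1/\ell_N=O_P(1)$.

A value $s$ is admissible at width $N$ exactly when $\psi^N(s)\le0$. In the limit, $\psi^*(s_k^*)\le0$, with equality if $s_k^*<1$. There are two cases.

- If $s_k^N>s_k^*$, then $s_k^*<1$, and $0\ge\psi^N(s_k^N)\ge-\Delta+\ell_N(s_k^N-s_k^*)$.
- If $s_k^N<s_k^*$, then every $s\in(s_k^N,s_k^*)$ satisfies $0<\psi^N(s)\le\Delta-\ell_N(s_k^*-s)$.

Hence $|s_k^N-s_k^*|\le\Delta/\ell_N=O_P(\varrho_N)$. It follows that $\|y_k^N-y_k^*\|=O_P(\varrho_N)$, and by (3.4) that $\|\zeta_k^N-\zeta_k^*\|=O_P(\varrho_N)$. Parts 2 and 3 of Lemma 3.1 now give (3.3).

*Step 4: The update.* By (2.6) and (3.3), $\max_i|\theta_{k+1}^i-\bar\theta_{k+1}^i|=O_P(\varrho_N)$. Consequently, up to an error $O_P(\varrho_N)$ in $\mathcal H^2$, the increment $g^N_{\theta_{k+1}}-g^N_{\theta_k}$ equals
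$$\frac\tau N\sum_i\int_0^1D\phi\big((1-t)\bar\theta_k^i+t\bar\theta_{k+1}^i\big)v_k^*(\bar\theta_k^i)\,dt.$$
This is an average of independent square-integrable $\mathcal H^2$-valued variables with mean $g_{k+1}^*-g_k^*$. So $E_{k+1}=O_P(\varrho_N)$, which closes the induction. ∎

## 4 Proof Details for Section 2.4

Sections 4.1 and 4.2 concern only the limit dynamics, and we drop the stars there.

### 4.1 Escape of neurons from a nearly constant potential

The next lemma shows that the sequence $(\zeta_k,s_k)$ cannot remain close to $(e,0)$ when $[e]>0$.

**Lemma 4.1 (Escape).** Let $\beta=1$. There is a $\kappa_1>0$, depending only on $\alpha,\gamma,R_c,B,C_R$ and in particular not on $\kappa$, such that
$$\limsup_{k\to\infty}\big(\|\zeta_k-e\|+s_k\big)\ge\kappa_1[e]^4\qquad\text{whenever }\|e\|\le C_R.$$

*Proof.* Write $F=F_e$, $\Lambda=BC_R\ge1$ and $p(c)=(1+|c|)^{-2}$. By (2.3), $\tau\Lambda\le\frac14$. The constants $C,C_1,C_2$ below depend only on $\alpha,\gamma,R_c,B,C_R$. We fix $\kappa_1$ in Step 3.

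Suppose the claim fails. Then there are $f\in(0,[e])$ and $k_0$ such that
$$\|\zeta_k-e\|+s_k\le\delta:=\kappa_1f^4\qquad(k\ge k_0).$$
Since $f<[e]\le\sup|F|/\omega\le\Lambda$, one of the open sets $\{\pm F>f\omega\}$ is nonempty.

*Step 1: One step of one neuron.* Let a neuron move from $(c,\xi)$ to $(c^+,\xi^+)$ at a step $k\ge k_0$. The equation $Q_yv=\nabla\Phi_\zeta$ reads
$$\omega v_c=F_\zeta+\nabla F_y\cdot v_\xi,\qquad\omega^2m\,v_\xi=c\nabla F_\zeta+v_c\nabla F_y+c\nabla^2F_y\,v_\xi.$$
Here $|v|\le2\Lambda$, $\|\zeta\|\le C_R$, $\|\zeta-e\|\le\delta$ and $\|y\|\le C\min\{1,\delta\}$. Put $t=\tau c/(\omega^2m)$ and $\tilde\xi=\xi+t\nabla F(\xi)$. Lemma 3.1(1) and (3.1) give
$$\Big|c^+-c-\frac{\tau F(\xi)}{\omega(\xi)}\Big|\le C\delta,\qquad|\xi^+-\xi|\le\frac{Cp(c)}{\omega(\xi)},\qquad|\xi^+-\tilde\xi|\le\frac{C\delta p(c)}{\omega(\xi)}.\tag{4.1}$$
These relations are unchanged if $F$ and all outer weights change sign. We may therefore assume that $O=\{F>f\omega\}$ is nonempty.

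On the unit ball around $\xi$, both $|\nabla F|$ and $\|\nabla^2F\|$ are at most $\Lambda\omega(\xi)/R_c$. Since $|t|\le\tau R_c/\omega^2$, this ball contains $\tilde\xi$. It contains $\xi^+$ by Lemma 3.2(1). Taylor's formula gives
$$\big|F(\tilde\xi)-F(\xi)-t|\nabla F(\xi)|^2\big|\le\tfrac18|t|\,|\nabla F(\xi)|^2.$$
So $c\,(F(\tilde\xi)-F(\xi))\ge0$ and $|F(\tilde\xi)-F(\xi)|\le2\tau\Lambda^2|c|\le|c|/\tau$. By (4.1), also $|F(\xi^+)-F(\tilde\xi)|\le C\delta p(c)$. Hence
$$F(\xi^+)\ge F(\xi)-C\delta p(c)\ \text{ if }c\ge0,\qquad F(\xi)\ge F(\xi^+)-C\delta p(c)\ \text{ if }c\le0.\tag{4.2}$$

Finally, suppose that $c>0\ge c^+$. Then (4.1) and $\omega\ge1$ give $F(\xi)\le-c/\tau+C\delta\omega(\xi)$. Since $F(\xi^+)\le F(\xi)+c/\tau+C\delta$, we obtain
$$c>0\ge c^+\quad\Longrightarrow\quad F(\xi^+)\le C\delta\,\omega(\xi^+).\tag{4.3}$$

*Step 2: Forward and backward trajectories.* Consider a trajectory $(c_k,\xi_k)=\Theta_k(\vartheta)$ with $\xi_n\in O$ for some $n\ge k_0$. Define
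$$(\hat c_j,\hat\xi_j)=\begin{cases}(c_{n+j},\xi_{n+j}),\quad j\ge0,&\text{if }c_n\ge0,\\(-c_{n-j},\xi_{n-j}),\quad0\le j\le n-k_0,&\text{if }c_n<0.\end{cases}$$
Write $F_j=F(\hat\xi_j)$, $\omega_j=\omega(\hat\xi_j)$, $p_j=p(\hat c_j)$ and $\Delta_j=\hat c_{j+1}-\hat c_j$. Consecutive points are at distance at most one. So $|\Delta_j|\le1$, and $\omega_j$ and $p_j$ change by a factor of at most $4$ per step.

We claim that there is a $C_1\ge1$ with the following property. If $\hat c_j\ge0$, $F_j\ge C_1\delta\omega_j$ and the index $j+1$ is in range, then
$$\Delta_j\ge\frac{F_j}{C_1\omega_j},\qquad|\hat\xi_{j+1}-\hat\xi_j|\le\frac{C_1p_j}{\omega_j},\qquad F_{j+1}\ge F_j-C_1\delta p_j.\tag{4.4}$$
In the forward case this follows directly from (4.1) and (4.2).

In the backward case, apply Step 1 with $(c,\xi)=(-\hat c_{j+1},\hat\xi_{j+1})$ and $(c^+,\xi^+)=(-\hat c_j,\hat\xi_j)$. We have $c^+\le0$, so for large $C_1$ the implication (4.3) forces $c\le0$. The second inequality in (4.2) then gives the last claim of (4.4). For large $C_1$ it also gives $F_{j+1}\ge F_j/2$. Now (4.1) gives the second claim, together with
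$$\Delta_j\ge\frac{\tau F_j}{8\omega_j}-C\delta\ge\frac{\tau F_j}{16\omega_j}.$$
This proves (4.4).

*Step 3: The potential stays positive.* Set
$$C_2=(\Lambda+8C_1^2)^2,\qquad\kappa_1=\frac1{16C_1^2C_2\Lambda},\qquad a=\frac{f^3}{2C_1C_2}.$$
We show by induction that, for all $j$ in range,
$$\hat c_j\ge0,\qquad F_j\ge F_0/2,\qquad\omega_j\le C_2\omega_0/f^2.\tag{4.5}$$
This is true for $j=0$. Suppose it holds for all $j\le J$, and that $J+1$ is in range. Since $F_0\ge f\omega_0\ge f$, we have $F_j/\omega_j\ge f^3/(2C_2)\ge C_1\delta$ for these $j$. Thus (4.4) applies and gives
$$\Delta_j\ge a,\qquad\frac1{\omega_j}\le\frac{2C_1\Delta_j}f\qquad(j\le J).$$
In particular $\hat c_{J+1}\ge0$. Since the $\hat c_j$ increase by at most one per step,
$$\sum_{j\le J}p_j\Delta_j\le4\int_0^\infty p(c)\,dc=4.$$
Summing the second inequality of (4.4) gives $|\hat\xi_{J+1}-\hat\xi_0|\le8C_1^2/f$. As $\sqrt\omega$ is $1$-Lipschitz and $f\le\Lambda$,
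$$\omega_{J+1}\le\omega_0(1+8C_1^2/f)^2\le C_2\omega_0/f^2.$$
Summing the third inequality, with $\sum_{j\le J}p_j\le4/a$, gives
$$F_{J+1}\ge F_0-\frac{8C_1^2C_2\delta}{f^3}\ge F_0-\frac f2\ge\frac{F_0}2.$$
This proves (4.5), and with it $\Delta_j\ge a$ along the whole trajectory.

*Step 4: Contradiction.* Fix $n$ so large that $a(n-k_0)>C_{c,0}+k_0$. Let $Z$ be the set of $\vartheta\in\operatorname{supp}\mu_0$ whose trajectory has $\xi_n\in O$. By Lemma 3.3, $\mu_0(Z)>0$.

If some $\vartheta\in Z$ had $c_n<0$, Step 3 would give $|c_{k_0}|\ge a(n-k_0)$. This is impossible, because $|c_{k_0}|\le C_{c,0}+k_0$. So every $\vartheta\in Z$ has $c_n\ge0$, and Step 3 gives $c_{k+1}-c_k\ge a$ for all $k\ge n$. Since $M\succeq\mathrm{Id}$, it follows that $W_k^2\ge\mu_0(Z)a^2/\tau^2$ for all $k\ge n$. This contradicts (3.2). ∎

### 4.2 Proof of Theorem 2.6

Monotonicity of $\|r_k\|$ was shown in Section 3.2. We first treat $\beta=1$, with $\kappa_0=\min\{\kappa_1,(BC_R)^{-4}\}$. Put $b_k=[r_k]$. By Lemma 3.3, $s_k>0$. Hence $\lambda_k\ge\kappa b_k^4$, with equality if $s_k<1$.

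*Step 1: A stalling residual converges.* By Lemma 3.2(2) and (3.2),
$$\sum_kb_k^4\,\|r_{k+1}-r_k\|\le\frac3\kappa\sum_ks_k\lambda_k^2<\infty.\tag{4.6}$$
Suppose that $b_k\not\to0$. Then there is a $b>0$ with $b_n\ge2b$ for infinitely many $n$. Since $|b_{k+1}-b_k|\le B\|r_{k+1}-r_k\|$, we can choose such an $n$ with
$$\sum_{k\ge n}b_k^4|b_{k+1}-b_k|\le b^5.$$
If $b_j\ge b$ for $n\le j<k$, then $|b_k-b_n|\le b$, and so $b_k\ge b$. By induction, $b_k\ge b$ for all $k\ge n$. Now (4.6) shows that $\sum_k\|r_{k+1}-r_k\|<\infty$. Hence $r_k\to e$ in $L^2(U)$ for some $e$ with $\|e\|\le C_R$ and $[e]\ge b$.

*Step 2: Stalling is impossible.* In this situation $\lambda_k\ge\kappa b^4$ for $k\ge n$, so (3.2) gives $s_k\to0$. For large $k$ we thus have $\|\zeta_k-r_k\|\le\lambda_k=\kappa b_k^4$. Therefore
$$\limsup_k\big(\|\zeta_k-e\|+s_k\big)\le\kappa[e]^4<\kappa_1[e]^4,$$
which contradicts Lemma 4.1. We conclude that $b_k\to0$.

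This has two consequences. Distinguishing $s_k<1$ from $s_k=1$ gives
$$\|\zeta_k-r_k\|\le\lambda_k\le\kappa b_k^4+\sqrt{s_k}\,\lambda_k\to0.\tag{4.7}$$
Also, every weak cluster point $e$ of the bounded sequence $(r_k)$ lies in $\mathcal Y$ and has $[e]=0$ by Fatou's lemma. By B2 and (2.1), $e=0$. Thus $r_k\rightharpoonup0$.

*Step 3: From weak to strong convergence.* By (2.7),
$$\langle\zeta_k,h-r_k\rangle=\langle\zeta_k,\mathcal Lg_k\rangle=\int cF_{\zeta_k}\,d\nu_k.$$
Lemma 3.1(2) gives
$$F_{\zeta_k}^2/\omega\le\nabla\Phi_{\zeta_k}^\top M^{-1}\nabla\Phi_{\zeta_k}=v_k^\top Q_{y_k}M^{-1}Q_{y_k}v_k\le2\,v_k^\top Mv_k.$$
With $P_k^2=\int c^2\omega\,d\nu_k$, the Cauchy–Schwarz inequality yields
$$|\langle\zeta_k,h-r_k\rangle|\le\sqrt2\,P_kW_k.\tag{4.8}$$
In one step of a neuron, (3.1) gives
$$\big|c^+\sqrt{\omega(\xi^+)}-c\sqrt{\omega(\xi)}\big|\le2\sqrt{\omega(\xi)}\,|c^+-c|+|c|\,|\xi^+-\xi|\le C\,(v_k^\top Mv_k)^{1/2}.$$
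So $P_{k+1}\le P_k+CW_k$. Since $\sum_kW_k^2<\infty$, we get $P_k\le C\sqrt{k+1}$ and $\liminf_k\sqrt{k+1}\,W_k=0$. Hence the right side of (4.8) tends to zero along a subsequence. Along it, (4.7) and $r_k\rightharpoonup0$ give
$$\|r_k\|^2=\langle r_k,h\rangle-\langle\zeta_k,h-r_k\rangle+\langle\zeta_k-r_k,h-r_k\rangle\to0.$$
As $\|r_k\|$ is nonincreasing, the whole sequence tends to zero. This proves the theorem for $\beta=1$.

*Step 4: The case $\beta<1$.* Here $y_k=0$, and $A=A_{\mu_0,0}$ does not depend on $k$. Since $\langle r,Ar\rangle\ge[r]^2$, the decrement at $s=1$ satisfies $\lambda(1)^2\ge[r_k]^2/(\gamma+\|A\|)$. Hence $s_k=1$ for all $k$ whenever
$$\kappa<\kappa_0:=\min\big\{(BC_R)^{-4},\,(BC_R)^{-3}(\gamma+\|A\|)^{-1/2}\big\}.$$
The rest is the argument of [16]. We have $r_k=\big(\mathrm{Id}-\alpha A(\gamma+A)^{-1}\big)^kh$, and $h\perp\ker A$ by Lemma 3.3. Since $|1-\alpha t/(\gamma+t)|<1$ for $t>0$, the spectral theorem and dominated convergence give $r_k\to0$. ∎

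### 4.3 Proof of Corollaries 2.7 and 2.8

*Proof of Corollary 2.7.* The event $\|r_0^N\|\le C_R$ has probability tending to one. On it, both $\|r_k^N\|$ and $\|r_k^*\|$ are nonincreasing. For every fixed $K$ we therefore have
$$\sup_{k\ge0}\|r_k^N-r_k^*\|\le\max_{k\le K}\|r_k^N-r_k^*\|+2\|r_K^*\|.\tag{4.9}$$
Let $N\to\infty$ using Theorem 2.5, and then $K\to\infty$ using Theorem 2.6. This proves the first claim. The second follows from $\sup_{k\ge K_N}\|r_k^N\|\le\|r_{K_N}^*\|+\sup_k\|r_k^N-r_k^*\|$. For the remaining claims, apply the stability estimate to $g_k^*-u$, $g^N_{\theta_k}-g_k^*$ and $g^N_{\theta_k}-u$. ∎

*Proof of Corollary 2.8.* Now $\varepsilon_NB=O(N^{2a+\beta-1})\to0$, so (2.3) holds for large $N$. By Lemma 3.2, with probability tending to one, $s_k=1$ for all $k$ and $\|r_k^N\|$ is nonincreasing.

Fix $K$. By [16, Lemma 3.16], with probability tending to one, the iterates without safeguards satisfy $|\theta_k^i-\theta_0^i|\le1$ for all $i\le N$ and $k\le K$. Since $aq>1$, Markov's inequality and a union bound give $\max_i|w_0^i|\le N^a-1$ with probability tending to one. On these events $M_{\theta_k}=\mathrm{Id}$ for $k\le K$, so the two iterations agree up to step $K$.

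By [16, Theorem 2.4], $\max_{k\le K}\|\mathcal L(g^N_{\theta_k}-g_k^\circ)\|\to0$ in probability. The norms $\|h-\mathcal Lg_k^\circ\|$ decrease to zero by [16, Theorem 2.7] and its proof. The claim follows from (4.9) with $h-\mathcal Lg_k^\circ$ in place of $r_k^*$. ∎
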